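# Exact Convergence under Fixed Embedding Staleness for Interpolating ReLU Graph Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Distributed graph neural network training can save communication by rebroadcasting an embedding only after it has drifted by a threshold $\epsilon_H$. The convergence theorem of SANCUS asserts that, with a fixed threshold, the average squared gradient over $N$ epochs is $O(N^{-1/2})$. We show that this fails in general. We then prove a stronger conclusion for the same rule on bias-free $L$-layer ReLU graph convolutional networks with cross-entropy loss, in the regime where the labels are fitted. With a fixed threshold and a small constant step, the last iterate has loss $N^{-1+o(1)}$ and squared gradient $N^{-2+o(1)}$. Each worker makes only $O((\ln N)^{1-1/L})$ embedding broadcasts.

This holds in two cases. In the first, every synchronous gradient flow from the initial point brings the total loss below $\ln 2$, and either the threshold is small or the warm-up is long enough. In the second, the threshold is arbitrary, the labels are realizable, and a wide network starts from random hidden weights of large scale and a zero output layer. No smoothness or weight bound is assumed. The rates are asymptotic, with instance-dependent constants.

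## 1 INTRODUCTION

When a graph convolutional network (GCN) is trained on a graph split among several workers, every layer requires an exchange of embeddings. SANCUS, due to Peng et al. [1], lets a worker stay silent while its embeddings remain within $\epsilon_H$ of the copy held by the others. Its Theorem 1 claims a rate of $O(N^{-1/2})$ for any fixed $\epsilon_H$, assuming a smooth loss and bounded matrices. Other schemes with stale or compressed embeddings reach $O(N^{-2/3})$ [3, 4, 5] and $O(N^{-1})$ [6, 7], also under smoothness assumptions.

Three difficulties remain. A fixed threshold biases the gradient, and the proof in [1] drops the term containing this bias. The standard GCN uses ReLU and is not smooth. Finally, its weights diverge when the cross-entropy loss tends to zero, so they cannot be assumed bounded.

In this paper we use that divergence to remove the bias. **Firstly**, a ReLU network is homogeneous, so a fixed error becomes negligible relative to the embeddings as the weights grow. The error in the logits need not stay bounded, so we follow the direction of the weights instead of the loss. **Secondly**, we prove that staleness cannot destroy a positive normalized margin once the weights are large. **Thirdly**, a positive margin makes the length of the training path comparable to the norm of the weights. That norm is only $\Theta((\ln N)^{1/L})$, and it controls the number of broadcasts.

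Our contributions concern bias-free ReLU GCNs with cross-entropy loss, on any graph and partition. The first three assume one of the two cases in the abstract, stated precisely in Theorem 1.

**(1) Exact Convergence.** With a fixed threshold and a small constant step, the squared gradient of the exact loss at the last iterate is $N^{-2+o(1)}$. The average studied in [1] is $O(1/N)$.

**(2) Few Broadcasts.** Each worker broadcasts its layer-$\ell$ embeddings $O((\ln N)^{\ell/L})$ times, and this is tight for the first layer. Backward messages are still sent in every epoch, as in [1]. With an optional gradient-reuse rule, only $O((\ln N)^{1-1/L})$ epochs communicate at all.

**(3) Margin Stationarity.** Every limiting direction of the weights is a KKT direction of the maximum-margin problem for the exact network.

**(4) A Counterexample.** For unrealizable labels, the squared gradient can stay above $\epsilon_H^2/450$ forever. Hence Theorem 1 of [1] is false as stated, and exact convergence requires an additional hypothesis.

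Our interpolation hypothesis is not needed in [3–7], so our theorem does not contain theirs. For arbitrary labels we prove only approximate stationarity.

## 2 PRELIMINARIES

### 2.1 Graph Convolutional Networks

Let $\hat A$ be the symmetric normalized adjacency matrix and $X$ the feature matrix. The weights are $W=(W^{(0)},\dots,W^{(L-1)})$ with $L\ge2$, and $\sigma(z)=\max\{z,0\}$. All norms are Euclidean or Frobenius. To treat exact and stale passes together, we allow aggregation errors $E=(E^{(1)},\dots,E^{(L-1)})$ and set $E^{(0)}=0$.

- **Forward Propagation.** Starting from $H^{(0)}=X$,
$$T^{(\ell)}=\hat AH^{(\ell)}+E^{(\ell)},\qquad Z^{(\ell+1)}=T^{(\ell)}W^{(\ell)},\qquad H^{(\ell+1)}=\sigma(Z^{(\ell+1)}).$$
The logits are $Z^{(L)}$.

- **Backpropagation.** For a function of the logits with gradient $G^{(L)}$, put
$$G^{(\ell)}=\big(\hat AG^{(\ell+1)}W^{(\ell)\top}\big)\odot\Theta^{(\ell)}.$$
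An entry of the *gate* $\Theta^{(\ell)}$ is $1$ where $Z^{(\ell)}>0$, is $0$ where $Z^{(\ell)}<0$, and is any number in $[0,1]$ where $Z^{(\ell)}=0$. The output for $W^{(\ell)}$ is $T^{(\ell)\top}G^{(\ell+1)}$. We also allow $\hat AH^{(\ell)}$ in place of $T^{(\ell)}$ in this last product.

Let $\mathcal V_0\neq\emptyset$ be the labelled nodes, with labels $y_v$ from at least two classes. For each pair $j=(v,c)$ with $v\in\mathcal V_0$ and $c\ne y_v$, define
$$q_j=Z^{(L)}_{vy_v}-Z^{(L)}_{vc},\qquad \pi_j=\frac{e^{-q_{vc}}}{1+\sum_{c'\ne y_v}e^{-q_{vc'}}}.$$
The *margin* and the *loss* are
$$m=\min_jq_j,\qquad \mathcal L=\sum_{v\in\mathcal V_0}\ln\Big(1+\sum_{c\ne y_v}e^{-q_{vc}}\Big).$$

Let $D_j(W,E)$ be the set of backpropagation outputs for $q_j$. Every output for $\mathcal L$ has the form $-\sum_j\pi_jd_j$ with $d_j\in D_j(W,E)$. We omit $E$ when it is zero.

We write $\partial\mathcal L(W)$ for the convex hull of the outputs for $\mathcal L$ at $E=0$. This set contains the Clarke subdifferential [15].

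### 2.2 Problem Definition

We ask whether training with stale embeddings drives the *exact* loss $\mathcal L(W)$ and all of $\partial\mathcal L(W)$ to zero.

**Definition 1.** A *synchronous flow* is a locally absolutely continuous curve $w$ on $[0,\infty)$ with $\dot w\in-\partial\mathcal L(w)$ almost everywhere.

**Definition 2.** Hidden weights $U=(W^{(0)},\dots,W^{(L-2)})$ *separate* the labels if $m(U,V)>0$ for some output matrix $V$. The labels are *realizable* if some hidden weights, of any widths, separate them.

Realizability is necessary for the loss to tend to zero.

## 3 THE TRAINING SCHEME

### 3.1 Skip-Broadcast

Each of $p$ workers owns a block of rows and a copy of $W$. The following is the variation-gap scheme of [1, Algorithms 1 and 4], without gradient clipping.

**Algorithm 1.** The parameters are $\epsilon_H>0$, a step $\eta>0$, and a warm-up length $t_0\ge0$. In epoch $t=0,1,\dots$:

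1. For $\ell=1,\dots,L-1$, worker $i$ computes $H_i^{(\ell)}$. It broadcasts this block, replacing the cache $\tilde H_i^{(\ell)}$, if $t\le t_0$ or $\|H_i^{(\ell)}-\tilde H_i^{(\ell)}\|>\epsilon_H$. Each worker then forms its rows of $T^{(\ell)}$ from the caches. For its own block it may use either the cache or the fresh value, by a fixed convention.
2. The workers backpropagate, with gate $0$ at zero, and combine their results into $g_t$.
3. They set $W_{t+1}=W_t-\eta g_t$.

We also cover an optional change, *gradient reuse*. If no block was broadcast in Step 1, and $W_t$ is within $\epsilon_H$ of the point where Step 2 was last run, the workers skip Step 2 and keep the previous gradient. Such an epoch has no communication.

### 3.2 Bounded Embedding Staleness

**Definition 3.** A step $W^+=W-\eta g$ is *$\epsilon$-stale* if $g$ is a backpropagation output for $\mathcal L$ at some $(W',E)$ with $\|W'-W\|\le\epsilon$ and all $\|E^{(\ell)}\|\le\epsilon$. A run is $\epsilon$-stale if all its steps are.

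With or without gradient reuse, Algorithm 1 is $\epsilon$-stale for $\epsilon=\epsilon_H\max\{1,\sqrt p\,\|\hat A\|\}$. The convergence analysis uses nothing else about the errors.

## 4 THEORETICAL RESULTS

Section 4.1 bounds communication by the length of the training path. Section 4.2 determines how that path behaves. Constants may depend on the *instance*, meaning the graph, data, partition and architecture, and on the parameters fixed in each statement. They never depend on $N$.

### 4.1 Communication Cost Analysis

**Lemma 1.** *Fix $\epsilon_H$. Suppose that, up to epoch $N$, the norms of the iterates and the length of their path are at most $\rho\ge1$. Then each worker broadcasts its layer-$\ell$ block at most $t_0+1+O(\rho^\ell)$ times. With gradient reuse, at most $t_0+1+O(\rho^{L-1})$ epochs communicate.*

*Proof.* Induction on $\ell$ gives $\|T_t^{(\ell)}\|=O(\rho^\ell)$. Let $M_\ell=\sum_{t<N}\|H^{(\ell)}_{t+1}-H^{(\ell)}_t\|$, so that $M_0=0$.

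A cache takes a subsequence of the values of its block, so its total variation is at most that of the block. Hence $T^{(\ell)}$ has total variation $O(M_\ell)$. Since $\sigma$ is 1-Lipschitz,
$$M_{\ell+1}\le O(\rho^{\ell})\,\rho+O(M_\ell)\,\rho .$$
Thus $M_\ell=O(\rho^\ell)$.

After the warm-up, a block varies by more than $\epsilon_H$ between consecutive broadcasts. This proves the first claim. Under gradient reuse, any further execution of Step 2 requires the weights to have travelled more than $\epsilon_H$, which happens at most $\rho/\epsilon_H$ times. ∎

### 4.2 Convergence Analysis

#### 4.2.1 Proof Roadmap

Write $r_t=\|W_t\|$ and $u_t=W_t/r_t$. We call $m(u_t)=m(W_t)/r_t^L$ the *normalized margin*.

- **Propositions 1 and 2** collect standard facts about backpropagation and differential inclusions.
- **Lemmas 2 and 3** show that, for large weights, $u_t$ follows an ascent flow for the margin, and that this flow has finitely many critical values.
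- **Lemma 4** shows that a positive normalized margin then persists.
- **Lemmas 5 and 6** show that training reaches this regime, and **Lemma 7** treats random initialization.
- **Theorem 1** derives the rates and the broadcast counts.

#### 4.2.2 Details

Define
$$D(W)=\operatorname{conv}\bigcup_{j:\,q_j(W)=m(W)}D_j(W),\qquad \Phi(W)=D(W)-Lm(W)W .$$

**Proposition 1** (cf. [13, 15]).

*(a) The maps $D_j$, $D$, $\Phi$ and $\partial\mathcal L$ are locally bounded and have closed graphs.*

*(b) For $\alpha>0$, replacing $(W,E^{(\ell)})$ by $(\alpha W,\alpha^\ell E^{(\ell)})$ multiplies $q_j$ by $\alpha^L$ and $D_j$ by $\alpha^{L-1}$.*

*(c) $\langle d,W\rangle=Lq_j(W)$ for every $d\in D_j(W)$.*

*(d) Along an absolutely continuous curve $x$, at almost every time, $\dot m=\langle d,\dot x\rangle$ for all $d\in D(x)$, and $\dot{\mathcal L}=\langle g,\dot x\rangle$ for all $g\in\partial\mathcal L(x)$.*

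*Proof.* For (a), outputs depend continuously on the weights, errors and gates, and admissibility of a gate is a closed condition. An index that does not minimize $q_j$ at $W$ does not minimize it nearby.

Part (b) follows layer by layer from $\sigma(\alpha z)=\alpha\sigma(z)$.

For (c), the identity $H^{(\ell)}=\Theta^{(\ell)}\odot Z^{(\ell)}$ shows that $\langle G^{(\ell)},Z^{(\ell)}\rangle=q_j$ for every $\ell$. Each of the $L$ weight blocks contributes one such term.

For (d), an absolutely continuous function has derivative zero almost everywhere on its zero set. At almost every time, therefore, $\frac{d}{d\tau}\sigma(z)=\theta\dot z$ for every pre-activation $z$ and every admissible gate $\theta$. This gives $\dot q_j=\langle d,\dot x\rangle$ for all $d\in D_j(x)$, and hence the claim for $\mathcal L$. The same fact applied to $q_j-m$ gives the claim for $m$. ∎

For a set-valued map $\Psi$, let $\Psi^\delta(x)$ be the closed $\delta$-neighborhood of the convex hull of $\bigcup_{\|y-x\|\le\delta}\Psi(y)$.

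**Proposition 2** ([19, §7]). *Let $\Psi$ be locally bounded, with a closed graph and nonempty convex values. Then $\dot x\in\Psi(x)$ has a local solution from every point. If uniformly bounded Lipschitz curves $x_k$ on $[0,S]$ satisfy $\dot x_k\in\Psi^{\delta_k}(x_k)$ almost everywhere, with $\delta_k\to0$, then a subsequence converges uniformly to a solution.*

Call a unit vector $u$ *critical* if $0\in\Phi(u)$, and call $m(u)$ a *critical value*.

**Lemma 2.** *There are finitely many critical values. Moreover, $\dot m=\|\dot u\|^2$ almost everywhere along every solution of $\dot u\in\Phi(u)$ on the unit sphere.*

*Proof.* The critical set is semialgebraic. It therefore has finitely many components, and any two points of a component are joined within it by a continuous path that is $C^1$ outside finitely many times [20, Chapter 2]. Along such a path $Lm(u)u\in D(u)$. Proposition 1(d) gives $\dot m=Lm\langle u,\dot u\rangle=0$, so $m$ is constant on each component.

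For a solution, $\dot u+Lm(u)u\in D(u)$ and $\langle u,\dot u\rangle=0$. Proposition 1(d) gives the second claim. ∎

We next rescale a stale step. Fix $\epsilon$, and let $W=\alpha x$ with $\alpha\ge1$ and $x$ in a bounded set. Let $\tilde q_j$ and $\tilde\pi_j$ be the values in the stale pass, and put $\Pi=\sum_j\tilde\pi_j$ and $\lambda_j=\tilde\pi_j/\Pi$. By Proposition 1(b), the step takes $x$ to
$$x^+=x+\beta d,\qquad \beta=\eta\,\Pi\,\alpha^{L-2},\qquad d=\sum_j\lambda_jd_j. \tag{1}$$
Here $d_j\in D_j(x',E')$, where $\|x'-x\|$ and all $\|E'^{(\ell)}\|$ are at most $\epsilon/\alpha$.

Since $q_j$ is locally Lipschitz in the weights and errors, $\tilde q_j=\alpha^Lq_j(x)+O(\alpha^{L-1})$. The definition of $\pi_j$ gives
$$\tilde\pi_j\le e^{-\tilde q_j},\qquad \tfrac12\min\{1,e^{-\min_j\tilde q_j}\}\le\Pi\le|\mathcal V_0|. \tag{2}$$
Consequently,
$$\lambda_j\le2\exp\Big(-\alpha^L\big[q_j(x)-\max\{m(x),0\}\big]+O(\alpha^{L-1})\Big). \tag{3}$$

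**Lemma 3.** *Fix $\gamma>0$ and $\epsilon\ge0$. Let an $\epsilon$-stale step with $\eta\le1$ take $W=ru$ to $W^+=r^+u^+$, where $u,u^+$ are unit vectors and $m(u)\ge\gamma$. Take $\beta$ from (1) with $\alpha=r$. Then, uniformly as $r\to\infty$,*
$$\ln(\beta/\eta)=-m(u)r^L+O(r^{L-1}), \tag{4}$$
$$r^+-r=\beta r\,(Lm(u)+o(1)),\qquad \|W^+-W\|=O(\beta r), \tag{5}$$
$$(u^+-u)/\beta\in\Phi^{o(1)}(u). \tag{6}$$

*Proof.* For large $r$ all $\tilde q_j$ are positive, so (2) gives (4). In particular $\beta\to0$. The vector $d$ in (1) is bounded.

Consider any sequence of such steps with $r\to\infty$. Pass to a subsequence on which $u\to\bar u$ and all $\lambda_j$ and $d_j$ converge. By (3), $\lambda_j\to0$ unless $q_j(\bar u)=m(\bar u)$. By Proposition 1(a), the limit of $d_j$ lies in $D_j(\bar u)$. Hence the limit of $d$ lies in $D(\bar u)$.

As the sequence was arbitrary, $d\in D^{o(1)}(u)$ uniformly. Proposition 1(c) then gives $\langle d,u\rangle=Lm(u)+o(1)$. Expanding $\|u+\beta d\|$ and $(u+\beta d)/\|u+\beta d\|$ to first order in $\beta$ proves (5) and (6). ∎

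Below, we interpolate the points $u_t$ linearly, giving step $t$ the duration $\beta_t$. By (6), Proposition 2 applies to these curves when $r\to\infty$. Their limits lie on the unit sphere.

**Lemma 4.** *Let $0<b'<b$, where $b$ is not a critical value, and fix $\epsilon\ge0$. There is an $R$ with the following property. If $r_s\ge R$ and $m(u_s)\ge b$, and all steps from epoch $s$ on are $\epsilon$-stale with $\eta\le1$, then $m(u_t)\ge b'$ and $r_{t+1}>r_t$ for all $t\ge s$.*

*Proof.* For large $R$, (5) shows that the norm increases as long as the normalized margin is at least $b'$. It therefore suffices to prove the margin bound.

Suppose it fails for a sequence $R\to\infty$. In each offending run, let $t_2>s$ be the first epoch with $m(u_{t_2})<b'$. Let $t_1\in[s,t_2)$ be the last epoch with $m(u_{t_1})\ge b$. Lemma 3 applies to every step between them.

These steps have length $o(1)$. So the interpolated curve starts at margin $b+o(1)$ and stays at margin at most $b+o(1)$. Its speed is bounded and $m$ is Lipschitz on the unit ball. Since the margin drops by at least $b-b'$, the curve lasts at least some time $S>0$ independent of $R$.

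Proposition 2 gives a limiting solution $u$ on $[0,S]$ with $m(u(0))=b$ and $m(u(\tau))\le b$ throughout. By Lemma 2, this solution is constant. Then $0\in\Phi(u(0))$, so $b$ is a critical value, a contradiction. ∎

We now give two ways to reach the starting condition of Lemma 4. For the first, Proposition 1(d) shows that every synchronous flow satisfies
$$\dot{\mathcal L}=-\|\dot w\|^2,\qquad \|w(\tau)-w(0)\|\le\sqrt{\tau\,\mathcal L(w(0))}. \tag{7}$$
The same bound shows that local solutions extend to all times.

Stale runs have the following *tracking property*. Given $W_0$, $S$ and $\delta>0$, if $\epsilon$ and $\eta$ are small enough, then every $\epsilon$-stale run from $W_0$ has a synchronous flow $w$ from $W_0$ with
$$\|W_t-w(\tau)\|\le\delta\qquad\text{whenever }\tau\le S\text{ and }|\tau-\eta t|\le\eta. \tag{8}$$

To see this, take any sequence of runs with $\epsilon,\eta\to0$, and interpolate them with time step $\eta$. Stop each curve on leaving the ball of radius $\sqrt{S\mathcal L(W_0)}+1$ about $W_0$. Inside the ball, the speeds are bounded and the velocities lie in $(-\partial\mathcal L)^{o(1)}$, by the closed-graph argument of Proposition 1(a). By Proposition 2, subsequential limits are flows. By (7), these do not approach the boundary by time $S$. Hence the stopping is eventually inactive, and (8) follows.

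**Lemma 5.** *Suppose every synchronous flow from $W_0$ reaches a loss below $\ln2$. There is a $b>0$ such that, for every $R$, every $\epsilon$-stale run from $W_0$ with sufficiently small $\epsilon$ and $\eta$ has an iterate with $r_t\ge R$ and $m(u_t)\ge b$.*

*Proof.* There is an $S_0$ such that all flows satisfy $\mathcal L(w(S_0))\le\ln2-1/S_0$. Otherwise, (7), Proposition 2 and a diagonal argument would give a flow whose loss never falls below $\ln2$.

We use the smoothed margin of Lyu and Li [13]. Put $\Lambda=-\ln(e^{\mathcal L}-1)$ and $r=\|w\|$. After time $S_0$ we have $\Lambda\ge\Lambda_0>0$, uniformly over the flows.

The definitions give $q_j\ge\Lambda$ for all $j$, and $\sum_j\pi_j\ge1-e^{-\mathcal L}$. Proposition 1(c) and (7) therefore yield
$$r\dot r=L\sum_j\pi_jq_j\ge L(1-e^{-\mathcal L})\Lambda,$$
$$\dot\Lambda=\frac{\|\dot w\|^2}{1-e^{-\mathcal L}}\ge\frac{\dot r^2}{1-e^{-\mathcal L}}\ge\frac{L\Lambda\dot r}{r}.$$
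Thus $\Lambda/r^L$ is nondecreasing. Since $r(S_0)$ is uniformly bounded, the normalized margin is at least some $2b>0$ after time $S_0$, for every flow.

On the ball of radius $R+1$, the loss is bounded away from zero. There the first inequality bounds $\dot r$ below by a positive constant. So all flows have $r\ge R+1$ at a common time $S\ge S_0$. Applying (8) with a small $\delta$ finishes the proof. ∎

The second route adapts the perceptron argument [21].

**Lemma 6.** *Let $U$ separate the labels. There are $b>0$ and $\bar\eta\in(0,1]$ with the following property. For every $\epsilon$ and $R$, and all sufficiently large $\alpha$, every $\epsilon$-stale run from $(\alpha U,0)$ with $\eta\le\bar\eta\alpha^{2-L}$ has an iterate with $r_t\ge R$ and $m(u_t)\ge b$.*

*Proof.* Write $x_t=W_t/\alpha=(U_t,V_t)$ and use (1). Choose $V^\circ$ with $\|V^\circ\|=1$, and put $\gamma=m(U,V^\circ)/2>0$. Let $C$ bound $\|d\|$ when $\|x-x_0\|\le1$ and $\epsilon/\alpha\le1$.

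Choose $S>0$ so small that $2CS\le\min\{1,\|U\|/2\}$, and so that $m(U',V^\circ)\ge3\gamma/2$ whenever $\|U'-U\|\le2CS$. By (2), we can choose $\bar\eta$ so that every $\beta_t$ is at most $\min\{S,\gamma^2S/(4C^2)\}$.

Let $t_1$ be the first epoch with $S_1:=\sum_{t<t_1}\beta_t\ge S$. Until then the iterates stay within $2CS$ of $x_0$. For fixed $\alpha$ and $\eta$, the numbers $\beta_t$ are bounded below on this set, so $t_1$ is finite.

The margins are linear in the output layer. Therefore the output block $d_t^{\rm out}$ of $d_t$ satisfies, for bounded $V$,
$$\langle d_t^{\rm out},V\rangle=\sum_j\lambda_jq_j(U_t,V)+O(1/\alpha). \tag{9}$$
Taking $V=V^\circ$ and summing gives $\|V_{t_1}\|\ge\gamma S_1$ for large $\alpha$.

Put $b_1=\gamma^2S/4$, and suppose that $m(x_t)\le b_1$ for all $t<t_1$. By (3), the indices with $q_j(x_t)>b_1+\alpha^{-1/2}$ have total weight $o(1)$ as $\alpha\to\infty$. Taking $V=V_t$ in (9) gives
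$$\|V_{t+1}\|^2\le\|V_t\|^2+\beta_t\big(2b_1+o(1)+C^2\beta_t\big).$$
Summing, we obtain $\gamma^2S_1^2\le S_1(3\gamma^2S/4+o(1))$. This contradicts $S_1\ge S$ for large $\alpha$.

Hence some $x_t$ has $m(x_t)>b_1$ and $\|U\|/2\le\|x_t\|\le2\|U\|$. Take $b=b_1/(2\|U\|)^L$ and $\alpha\ge2R/\|U\|$. ∎

**Lemma 7.** *Suppose the labels are realizable. Hidden weights of width $F$ with independent standard Gaussian entries separate them with probability tending to one as $F\to\infty$.*

*Proof.* Let $\mathcal S_0$ be the column space of $X$, and let $\mathcal S_\ell=\operatorname{span}\{\sigma(\hat Ah):h\in\mathcal S_{\ell-1}\}$. In every network, the columns of $H^{(\ell)}$ lie in $\mathcal S_\ell$. It suffices to show that the random $H^{(L-1)}$ spans $\mathcal S_{L-1}$, since an output matrix then reproduces the logits of any realizing network.

By homogeneity, we may give the layers after the first variance $1/F$. Put $\Sigma_0^F=\Sigma_0=XX^\top$ and $\Sigma_\ell^F=H^{(\ell)}H^{(\ell)\top}/F$. Given the earlier layers, the columns of $H^{(\ell)}$ are independent copies of $\sigma(\hat A\xi)$ with $\xi\sim\mathcal N(0,\Sigma^F_{\ell-1})$.

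As in [22], Chebyshev's inequality and induction give convergence in probability:
$$\Sigma_\ell^F\to\Sigma_\ell:=\mathbb E\big[\sigma(\hat A\xi)\sigma(\hat A\xi)^\top\big],\qquad \xi\sim\mathcal N(0,\Sigma_{\ell-1}).$$
If $\Sigma_{\ell-1}$ has range $\mathcal S_{\ell-1}$, then $\xi$ has full support in that space. By continuity of $\sigma$, the range of $\Sigma_\ell$ is then $\mathcal S_\ell$. Rank is lower semicontinuous, so $\Sigma^F_{L-1}$ has range $\mathcal S_{L-1}$ with probability tending to one. ∎

We can now state the main result.

**Theorem 1.** *Run Algorithm 1, with or without gradient reuse, on a bias-free ReLU GCN with cross-entropy loss. Keep $\epsilon_H$ and $\eta$ fixed for all epochs. Assume one of the following.*

***(A)*** *Every synchronous flow from $W_0$ reaches a loss below $\ln2$. The step satisfies $\eta\le\bar\eta$, and either $\epsilon_H\le\bar\epsilon$ or $t_0\ge\bar t$. Here $\bar\eta,\bar\epsilon>0$ depend only on the instance and $W_0$, while $\bar t$ also depends on $\eta$ and $\epsilon_H$.*

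***(B)*** *$W_0=(\alpha U,0)$, where $U$ separates the labels, $\alpha\ge\bar\alpha$, and $\eta\le\bar\eta\alpha^{2-L}$. The threshold is arbitrary and no warm-up is needed. Here $\bar\eta>0$ depends only on the instance and $U$, while $\bar\alpha$ also depends on $\epsilon_H$.*

*Then the following hold.*

***(1)*** *As $N\to\infty$,*
$$\mathcal L(W_N)=N^{-1+o(1)},\qquad \|g\|^2=N^{-2+o(1)}\quad\text{uniformly over }g\in\partial\mathcal L(W_N).$$
*In particular, $\frac1N\sum_{t<N}\max_{g\in\partial\mathcal L(W_t)}\|g\|^2=O(1/N)$.*

***(2)*** *In $N$ epochs, each worker broadcasts its layer-$\ell$ block $O((\ln N)^{\ell/L})$ times. The total number of first-layer broadcasts is $\Theta((\ln N)^{1/L})$. With gradient reuse, $O((\ln N)^{1-1/L})$ epochs communicate.*

***(3)*** *The normalized margin converges to some $\gamma_*>0$. For every limit point $\bar u$ of $(u_t)$, the point $\gamma_*^{-1/L}\bar u$ satisfies the KKT conditions of*
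$$\min\tfrac12\|W\|^2\quad\text{subject to}\quad q_j(W)\ge1\ \text{ for all }j,$$
*with $\operatorname{conv}D_j$ as the generalized gradient of $q_j$.*

By Lemma 7, whenever the labels are realizable, a sufficiently wide Gaussian $U$ meets the requirement in (B) with high probability.

*Proof.* We first consider (B), and (A) with a small threshold. The remaining case is treated at the end.

**Entering the positive-margin regime.** Take $b$ from Lemma 6 or Lemma 5, respectively. By Lemma 2, we may decrease $b$ so that it is not a critical value. Take $R$ from Lemma 4 with $b'=b/2$. For (B), use the given staleness level. For (A), use $\epsilon=1$, and choose $\bar\epsilon$ and $\bar\eta$ so that $\epsilon,\eta\le1$.

The run reaches $r_t\ge R$ and $m(u_t)\ge b$. From then on, $m(u_t)\ge b/2$ and $r_t$ increases. If $r_t$ were bounded, (4) and (5) would bound its increments away from zero, which is impossible. Hence $r_t\to\infty$.

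**The margin.** Suppose $\liminf m(u_t)<\limsup m(u_t)$. Choose $b'<b$ strictly between these two numbers, with $b$ not critical. Lemma 4, applied at a late epoch with $m(u_t)\ge b$, gives a contradiction. So $m(u_t)\to\gamma_*>0$.

By (5), $\ln r_{t+1}-\ln r_t=O(\beta_t)$, and therefore $\sum_t\beta_t=\infty$. Suppose $u_{t_k}\to\bar u$. The interpolated curves of duration one starting at $t_k$ have a subsequential limit that solves $\dot u\in\Phi(u)$. Its margin is constant, so by Lemma 2 the solution is constant.

Thus $L\gamma_*\bar u\in D(\bar u)$. After rescaling by $\gamma_*^{-1/L}$, this is the KKT condition in (3).

**The rates.** Equations (4) and (5) give
$$r_{t+1}-r_t=\exp\big(-(\gamma_*+o(1))\,r_t^L\big).$$
Fix $\delta\in(0,\gamma_*)$. Apart from finitely many, all increments before epoch $t$ are at least $\exp(-(\gamma_*+\delta)r_t^L)$. Hence
$$t\le O(1)+r_t\exp\big((\gamma_*+\delta)r_t^L\big).$$
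Conversely, by the mean value theorem, the increments of $\exp((\gamma_*-\delta)r_t^L)$ tend to zero. This quantity is therefore at most $t+O(1)$. Letting $\delta\to0$, we obtain
$$m(W_t)=(\gamma_*+o(1))\,r_t^L=(1+o(1))\ln t. \tag{10}$$

When the margin is positive, both $\mathcal L(W_t)$ and $\sum_j\pi_j(W_t)$ are within constant factors of $e^{-m(W_t)}$. Both are thus $t^{-1+o(1)}$. For $g\in\partial\mathcal L(W_t)$, Proposition 1(b) and (c) give
$$\frac{L\,m(W_t)}{r_t}\sum_j\pi_j\le\|g\|\le O(r_t^{L-1})\sum_j\pi_j .$$
Hence $\|g\|^2=t^{-2+o(1)}$. These values are summable, which proves (1).

**The broadcasts.** By (5), eventually $\|W_{t+1}-W_t\|=O(r_{t+1}-r_t)$. The path up to epoch $N$ therefore has length $O(r_N)$, and $r_N=\Theta((\ln N)^{1/L})$ by (10). Lemma 1 gives the upper bounds in (2).

For the lower bound, $m(W)\le O(\|W\|^{L-1})\|H^{(1)}\|$. So $H^{(1)}$, and with it the first-layer cache, has norm $\Omega(r_N)$ at epoch $N$. The steps of the run are bounded, so each broadcast changes this cache by $O(1)$. At least $\Omega(r_N)$ broadcasts are needed.

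**Case (A) with a warm-up.** The synchronous run with step $\eta\le\bar\eta$ is $0$-stale. By the argument above, its norm diverges and its normalized margin has a positive limit. Choose a noncritical $b>0$ below that limit, and take $R$ from Lemma 4 for $b'=b/2$ and the given threshold.

Let $\bar t$ be an epoch from which the synchronous run always has $r_t\ge R$ and $m(u_t)\ge b$. If $t_0\ge\bar t$, Lemma 4 applies at the end of the warm-up. The rest of the proof is unchanged. ∎

## 5 ARBITRARY LABELS

Without interpolation, approximate stationarity still holds. The next statement is a qualitative one, in the spirit of [18].

**Proposition 3.** *For any labels, any $W_0$ and any $\delta>0$, there is an $S$ with the following property. For sufficiently small $\epsilon_H$ and $\eta$, all but a fraction $\delta$ of the first $\lfloor S/\eta\rfloor$ iterates lie within $\delta$ of a point $W$ with $\operatorname{dist}(0,\partial\mathcal L(W))\le\delta$.*

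*Proof.* Take $S=2\mathcal L(W_0)/\delta^3$. By (7), a flow has speed above $\delta$ for total time at most $\delta S/2$. By (8), an iterate can fail the conclusion only if its whole time interval, up to a null set, consists of such times. There are at most $\delta S/(2\eta)$ such iterates. ∎

Exact convergence, however, can fail.

**Proposition 4.** *For every $\epsilon_H\in(0,1/10]$, there is a two-layer instance with an initial point on which Algorithm 1, without warm-up or gradient reuse, satisfies*
$$\|\nabla\mathcal L(W_t)\|^2\ge\epsilon_H^2/450\qquad\text{for all }\eta\le1/5\text{ and all }t\ge3/\eta .$$

*Proof.* Take three disjoint edges, each joining two different workers, with $p=2$ and $X=\mathbf 1$. Give four nodes the first label and two nodes the second. Let the hidden layer have width one and weight $w$, and let the output weights be $(b/2,-b/2)$.

The exact loss is $\phi(wb)$, where
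$$\phi(z)=4\ln(1+e^{-z})+2\ln(1+e^z).$$
Its minimizer is $z_*=\ln2$, and $1\le\phi''\le3/2$ on $[0,1]$. Start at $w=1$ and $b=z_*-\epsilon_H$.

Until the next broadcast, the aggregated embedding is $h=1+\kappa(w-1)$, where $\kappa\in\{0,1/2\}$ depends on the convention in Step 1. Put $e=z_*-hb$ and $\psi=-\phi'(hb)$. The update is
$$w^+=w+\eta\psi b,\qquad b^+=b+2\eta\psi h',\qquad h'\in\{h,w\}.$$

We show inductively that $1\le w\le1+\epsilon_H/2$, that $1/2\le b\le1$, and that $0\le e\le\epsilon_H$. These bounds imply $e\le\psi\le3e/2$ and $w^+\le1.08$. Therefore
$$e-e^+=\eta\psi\,(2h^+h'+\kappa b^2)\in[2\eta\psi,\,3\eta\psi].$$
It follows that $0\le e^+\le(1-2\eta)e$ and $(e-e^+)/6\le w^+-w\le(e-e^+)/2$. Summing gives
$$(\epsilon_H-e_t)/6\le w_t-1\le\epsilon_H/2 .$$
Also $b$ increases and stays at most $z_*$, which closes the induction. Each block drifts by at most $\sqrt3\,\epsilon_H/2$, so no further broadcast occurs.

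For $t\ge3/\eta$ we have $e_t\le\epsilon_H\exp(-6)$. Thus
$$w_tb_t-z_*=(1-\kappa)(w_t-1)b_t-e_t\ge\frac{\epsilon_H-e_t}{24}-e_t\ge\frac{\epsilon_H}{30}.$$
Since $w_tb_t\le1$, we conclude that $\|\nabla\mathcal L\|^2=\phi'(w_tb_t)^2(b_t^2+2w_t^2)\ge\epsilon_H^2/450$. ∎

This run stays in a compact convex set that contains a global minimizer and on which the loss is analytic. The smoothness and boundedness hypotheses of [1] hold there. They can be made global by smoothly flattening the activation, at positive values, and $\phi$ outside the visited ranges.

With $\eta=N^{-1/2}$ and large $N$, all but $O(\sqrt N)$ epochs violate the bound claimed in Theorem 1 of [1]. Its proof omits the inner product between the gradient and the staleness error.

## 6 RELATED WORK

**Stale and Compressed Embeddings.** The analysis in [1] follows that of VR-GCN [2]. PipeGCN [3], DIGEST [4] and full-batch IGLU [5] obtain $O(N^{-2/3})$ for smooth models. Rates of order $1/N$ are known for vertical federated learning with error feedback [6] or lazy aggregation [7].

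Cerviño et al. [8] prove convergence to a neighborhood under a fixed compression error, and reduce that error over time to go further. Guo et al. [9] obtain $O(N^{-1/2})$ with $O(N^{3/4})$ communication rounds in a smooth stochastic setting. SNI-GNN [10] reduces staleness by predicting embeddings. Gradient reuse is related to lazily aggregated gradients [11].

To our knowledge, no earlier result gives exact convergence of the variation-gap rule with a fixed threshold on ReLU networks, or a sublogarithmic bound on its broadcasts.

**Homogeneous Networks and Nonsmooth Dynamics.** Margin maximization by exact gradient methods is due to Soudry et al. [12] for linear models and to Lyu and Li [13] for homogeneous networks.

The closest work in technique is by Schechtman and Schreuder [14]. They view normalized subgradient iterates as a discretized flow for the margin, and prove that limit directions are critical, assuming that the normalized margin stays positive. We take that viewpoint from them. We add stale passes, derive the persistence of the margin, and obtain the rates and communication bounds.

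The chain rule for backpropagation comes from Bolte and Pauwels [15]. Combining differential inclusions with finiteness of critical values follows [16, 17], and [18] treats persistent errors for bounded iterates.

## 7 CONCLUSION

A fixed staleness threshold can prevent convergence. Under either interpolation condition of Theorem 1, it does not: a ReLU GCN converges with the same exponent as synchronous training, while broadcasting its embeddings sublogarithmically often.

The constants come from compactness and are not explicit. The theorem describes one algorithm and is not an optimal complexity bound, since a separating network can also be rescaled to any positive loss. Explicit constants, and matching broadcast lower bounds for the deeper layers, remain open.

## REFERENCES

[1] J. Peng, Z. Chen, Y. Shao, Y. Shen, L. Chen, and J. Cao. SANCUS: Staleness-aware communication-avoiding full-graph decentralized training in large-scale graph neural networks. *PVLDB* 15(9):1937–1950, 2022.

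[2] J. Chen, J. Zhu, and L. Song. Stochastic training of graph convolutional networks with variance reduction. *ICML*, 2018.

[3] C. Wan et al. PipeGCN: Efficient full-graph training of graph convolutional networks with pipelined feature communication. *ICLR*, 2022.

[4] Z. Chai et al. Distributed graph neural network training with periodic stale representation synchronization. arXiv:2206.00057.

[5] S. D. Narayanan, A. Sinha, P. Jain, P. Kar, and S. Sellamanickam. IGLU: Efficient GCN training via lazy updates. *ICLR*, 2022.

[6] P. Valdeira, J. Xavier, C. Soares, and Y. Chi. Communication-efficient vertical federated learning via compressed error feedback. arXiv:2406.14420.

[7] X. Zhang, M. Hong, and J. Chen. GLASU: A communication-efficient algorithm for federated learning with vertically distributed graph data. arXiv:2303.09531.

[8] J. Cerviño, M. A. Turja, H. Mostafa, N. Himayat, and A. Ribeiro. Distributed training of large graph neural networks with variable communication rates. arXiv:2406.17611.

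[9] Z. Guo et al. Provably communication-efficient and privacy-preserving federated graph neural networks. arXiv:2605.26243.

[10] G. Yu, S. Chen, Z. Tang, X. Chu, and A. C. Zhou. SNI-GNN: SmartNIC-assisted full-graph GNN training with in-network embedding prediction. arXiv:2608.06441.

[11] T. Chen, G. Giannakis, T. Sun, and W. Yin. LAG: Lazily aggregated gradient for communication-efficient distributed learning. *NeurIPS*, 2018.

[12] D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, and N. Srebro. The implicit bias of gradient descent on separable data. *JMLR* 19, 2018.

[13] K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*, 2020.

[14] S. Schechtman and N. Schreuder. The late-stage training dynamics of (stochastic) subgradient descent on homogeneous neural networks. *COLT*, 2025.

[15] J. Bolte and E. Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. *Math. Program.* 188, 2021.

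[16] M. Benaïm, J. Hofbauer, and S. Sorin. Stochastic approximations and differential inclusions. *SIAM J. Control Optim.* 44, 2005.

[17] D. Davis, D. Drusvyatskiy, S. Kakade, and J. D. Lee. Stochastic subgradient method converges on tame functions. *Found. Comput. Math.* 20, 2020.

[18] J. Bolte, T. Le, É. Moulines, and E. Pauwels. Inexact subgradient methods for semialgebraic functions. Preprint, 2024.

[19] A. F. Filippov. *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

[20] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[21] A. B. J. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.

[22] A. Daniely, R. Frostig, and Y. Singer. Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity. *NeurIPS*, 2016.
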